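# Optimal Context-Dependent Kernels Are Mercer for Every Context Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-dependent kernels compare interest points by minimizing an energy made of a fidelity term, a context term and an entropy. Sahbi, Audibert, Rabarisoa and Keriven showed that a recursion derived from this energy converges to a Mercer kernel when the weight of the context is small. For larger weights the energy is not convex, and its minimizers are no longer identified by the recursion.

We prove that, for the normalized energy on a pooled set of interest points, the Mercer condition requires no bound on this weight. For arbitrary real context matrices, every global minimizer is Mercer up to a permutation of points with identical descriptors. If the descriptors are distinct, every global minimizer is symmetric and strictly positive definite. The same holds under uniform marginal constraints. We also find the sharp range in which the normalized minimizer is unique. For the unnormalized kernel, we remove one of the two original convergence hypotheses and show that the other is sharp.

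## 1. Introduction

Kernel methods need similarity functions that are positive semi-definite, a property known as the Mercer condition. For objects described by sets of local features, such a function is obtained by summing a Mercer kernel over pairs of features [6]. Good correspondences between features, however, usually come from a matching problem that involves geometry, and nothing in such a problem asks the solution to be positive semi-definite. Two families of works address this difficulty.

In the first family, positivity comes from an iteration. The authors of [13] (see also [14]) introduce the context-dependent kernel (CDK) through an energy with context weight $\alpha$ and entropy weight $\beta$. They prove that their recursion preserves the Mercer condition, and that it converges to a unique fixed point if

$$
2\alpha A\le\beta\qquad\text{and}\qquad L:=\frac{2B\alpha}{\beta}\exp\Big(\frac{2\alpha A}{\beta}\Big)<1. \tag{1}
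$$

Here $A$ bounds the product of two neighborhood sizes, and $B$ bounds the sum of $\exp(-1-d/\beta)$ over all pairs of features, where $d$ is the distance between descriptors. The journal version [12] uses typed neighborhoods and normalizes the kernel over the features of all the objects. In [8], the entropy is replaced by a quadratic regularizer. In each case the passage from the iterates to a solution requires $\alpha/\beta$ to be small.

In the second family, the marginals of the matching are prescribed, as in graduated assignment [5] and entropic Gromov–Wasserstein transport. Convexity for strong regularization is studied in [11]. For costs conditionally of negative type, the authors of [7] reduce the problem to a linear alignment of feature spaces, and they use positive semi-definite alignments of a space with itself. This is the closest precedent we know for positivity without a smallness assumption. It does not cover general neighborhood graphs: the adjacency matrix of a path on four points is already indefinite on vectors with zero sum.

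### 1.1. Motivation and Contribution

The purpose of CDK is to let geometry correct the matches suggested by descriptors, so one would like to give the context a large weight. A contraction argument cannot reach this regime. Section 3 exhibits energies with several global minimizers, and energies with local minimizers that are not Mercer.

Our main result, Proposition 3, shows that *the Mercer condition is a consequence of global optimality*. It holds for all $\alpha\ge0$ and $\beta>0$, and the contexts may be typed, directed and signed. The proof realizes a minimizer as the joint empirical distribution of two long random sequences. Additional independent copies of these sequences embed it in a larger Mercer matrix, and an equality case then identifies it with a diagonal block of that matrix. Propositions 4 and 5 give sharp conditions for the recursions, and show in particular that the second hypothesis in (1) is unnecessary.

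We use the following notation. The set $\mathcal X$ is a finite disjoint union of nonempty objects $\mathcal S_p$, and $n=|\mathcal X|$. Each $x\in\mathcal X$ has a descriptor $\psi(x)$ in a Euclidean space, and $D$ is the matrix of the distances $d(x,y)=\|\psi(x)-\psi(y)\|_2$. Functions on $\mathcal X\times\mathcal X$ are identified with matrices, on which $\exp$, $\log$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\langle\cdot,\cdot\rangle$ act entrywise. We write $\mathbf 1$ for the vector of ones, $U=\mathbf 1\mathbf 1^\top$, and $H(k)=-\sum k\log k$ with $0\log0=0$.

Section 2 presents the energy, the main result and the algorithm. Section 3 shows that the hypotheses are sharp. Section 4 discusses scope and limitations, and Section 5 concludes.

## 2. Kernel Design

**Definition 1 (Subset kernel [6, 13]).** *The subset kernel associated with $k:\mathcal X\times\mathcal X\to\mathbb R$ is*

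$$
K(\mathcal S_p,\mathcal S_q)=\sum_{x\in\mathcal S_p}\sum_{y\in\mathcal S_q}k(x,y).
$$

**Definition 2 (Context).** *A context is a nonempty finite family $(G_c)$ of real $n\times n$ matrices. It defines the self-adjoint operator*

$$
\mathcal Lk=\frac12\sum_c\big(G_ckG_c^\top+G_c^\top kG_c\big)
$$

*and the quadratic form*

$$
Q(k)=\langle k,\mathcal Lk\rangle=\sum_c\sum_{x,y,x',y'}G_c(x,x')\,G_c(y,y')\,k(x,y)\,k(x',y').
$$

The *standard context*, used in [13], consists of one matrix: the adjacency matrix of the graph joining nearby points of the same object.

### 2.1. Approach

For $\alpha\ge0$ and $\beta>0$, the CDK energy is

$$
E(k)=\langle k,D\rangle-\beta H(k)-\alpha Q(k).
$$

We minimize it on three sets:

$$
\Delta=\Big\{k\ge0:\sum k=1\Big\},\qquad
\Gamma=\Big\{k\in\Delta:k\mathbf 1=k^\top\mathbf 1=\tfrac1n\mathbf 1\Big\},\qquad
\mathcal B=[0,1]^{n\times n}.
$$

Minimization on $\Delta$ is problem (3) of [13] posed on $\mathcal X\times\mathcal X$. The set $\Gamma$ gives soft assignments. The box $\mathcal B$ corresponds to the unnormalized kernel finally adopted in [13]. None of these sets imposes symmetry or positive semi-definiteness.

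Put $\lambda=\alpha/\beta$ and

$$
F=-E/\beta,\qquad v[k]=\exp\big(-D/\beta+2\lambda\mathcal Lk\big).
$$

Unless stated otherwise, "minimizer" means a global minimizer of $E$. Minimizers exist by compactness. The first-order conditions give the usual Gibbs form, as in [13].

**Proposition 1.** *A minimizer $k$ on $\Delta$, $\Gamma$ or $\mathcal B$ has positive entries.*

*(i) On $\Delta$ or $\Gamma$, we have $k(x,y)=a(x)b(y)\,v[k](x,y)$ for positive functions $a,b$, which are constant in the case of $\Delta$. If $k$ is symmetric, one may take $a=b$.*

*(ii) On $\mathcal B$, we have $k=\min(1,f(k))$ entrywise, where $f(k)=e^{-1}v[k]$.*

**Proof.** This is given in the appendix.

### 2.2. Mercer Condition

A kernel on a finite set is *Mercer* if its matrix is symmetric and positive semi-definite. It is *completely positive* if it has the form $\int w_\omega(x)w_\omega(y)\,\rho(d\omega)$, with nonnegative functions $w_\omega$ and a positive measure $\rho$. We first collect some classical facts.

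**Proposition 2 (Closure and embedding [2, 15]).**

*(i) Sums, entrywise products, entrywise exponentials and limits of Mercer kernels are Mercer.*

*(ii) There is a map $\phi:\mathcal X\to\mathbb R^n$ with $d(x,y)/\beta=\|\phi(x)-\phi(y)\|^2$. The Gaussian kernel $e^{-\|z-z'\|^2}$ is strictly positive definite on any finite set of distinct points of a Euclidean space.*

*(iii) Complete positivity is preserved by sums, by entrywise products, and by composing both arguments with the same map. The kernel $e^{-D/\beta}$ is completely positive.*

**Proof.** For (i) and (ii), see [2, 15]. The closure properties in (iii) follow from the definition. The last claim follows from (ii), because $e^{-\|z-z'\|^2}$ is a constant multiple of $\int e^{-2\|z-\omega\|^2}e^{-2\|z'-\omega\|^2}d\omega$. $\square$

We can now state the main result.

**Proposition 3 (Main result).** *Let $\alpha\ge0$ and $\beta>0$, let the context be arbitrary, and let $\mathcal C$ be $\Delta$ or $\Gamma$. For every global minimizer $k$ of $E$ on $\mathcal C$, there is a permutation $\sigma$ of $\mathcal X$ with $\psi\circ\sigma=\psi$ such that*

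$$
k^\sigma(x,y):=k(x,\sigma(y))
$$

*is a global minimizer and a Mercer kernel. All positive entrywise powers of $k^\sigma$ are Mercer as well.*

*If the descriptors are pairwise distinct, every global minimizer is symmetric and strictly positive definite.*

The proof rests on the following lemma.

**Lemma 1 (Completion).** *For every minimizer $k$ on $\mathcal C$, there are minimizers $k^{11},k^{22}$ on $\mathcal C$ such that*

$$
\mathbf k=\begin{pmatrix}k^{11}&k\\ k^\top&k^{22}\end{pmatrix}
$$

*is Mercer and*

$$
k^{11}\mathbf 1=k\mathbf 1,\qquad k^{22}\mathbf 1=k^\top\mathbf 1,\qquad Q(k^{11})+Q(k^{22})=2Q(k). \tag{2}
$$

Its proof uses the method of types [3] and the convexity argument of Kővári, Sós and Turán [9]. The idea that overlaps between many replicas produce positive semi-definite matrices is familiar from spin glass theory [10].

**Proof of Lemma 1.** Let $F^*=\max_{\mathcal C}F=F(k)$.

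*Step 1: fixing the value of the context term.* Choose $\tau\ge0$ so that all the matrices $G_c^+=G_c+\tau U$ have positive entries, and let $Q^+$ be their quadratic form. On $\Delta$, this form lies between two positive constants, and

$$
Q^+(\ell)=Q(\ell)+\Psi(\ell\mathbf 1)+\Psi(\ell^\top\mathbf 1),\qquad
\Psi(\mu)=\sum_c\Big(\tau\,\mu^\top G_c\mu+\frac{\tau^2}2\Big). \tag{3}
$$

Put $\gamma=Q^+(k)$ and

$$
\widetilde F(\ell)=F(\ell)-\lambda\Big[Q^+(\ell)-\gamma-\gamma\log\frac{Q^+(\ell)}{\gamma}\Big].
$$

The bracket is nonnegative and vanishes exactly when $Q^+(\ell)=\gamma$. Hence $\max_{\mathcal C}\widetilde F=F^*$, and the maximizers of $\widetilde F$ form the compact set

$$
\mathcal O=\{\ell\in\mathcal C:\ F(\ell)=F^*,\ Q^+(\ell)=\gamma\},
$$

which contains $k$. This also holds for $\lambda=0$, since $F$ is then strictly concave and $k$ is its only maximizer. By (3), $\widetilde F$ equals $H+R$ up to an additive constant, where

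$$
R(\ell)=-\langle\ell,D\rangle/\beta-\lambda\Psi(\ell\mathbf 1)-\lambda\Psi(\ell^\top\mathbf 1)+\lambda\gamma\log Q^+(\ell).
$$

*Step 2: a law on pairs of sequences.* Let $N$ be a multiple of $n$. If $\mathcal C=\Delta$, let $\Omega_N=\mathcal X^N$. If $\mathcal C=\Gamma$, let $\Omega_N$ consist of the sequences in which each point occurs $N/n$ times. For $\mathbf x,\mathbf y\in\Omega_N$, let $\mu_{\mathbf x}$ be the empirical distribution of $\mathbf x$, and define $J_{\mathbf x,\mathbf y}\in\mathcal C$ by

$$
J_{\mathbf x,\mathbf y}(x,y)=\tfrac1N\,\#\{t:x_t=x,\ y_t=y\}.
$$

Consider the kernel

$$
W_N(\mathbf x,\mathbf y)=e^{-N\lambda\Psi(\mu_{\mathbf x})}\,e^{-N\lambda\Psi(\mu_{\mathbf y})}\;Q^+(J_{\mathbf x,\mathbf y})^{\lfloor N\lambda\gamma\rfloor}\prod_{t=1}^Ne^{-d(x_t,y_t)/\beta}.
$$

Since

$$
Q^+(J_{\mathbf x,\mathbf y})=N^{-2}\sum_{c,t,t'}G_c^+(x_t,x_{t'})\,G_c^+(y_t,y_{t'}),
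$$

Proposition 2(iii) shows that $W_N$ is completely positive on $\Omega_N$. Normalizing the nonzero functions in its representation, we can write the probability distribution $\pi_N=W_N/\sum W_N$ as

$$
\pi_N(\mathbf x,\mathbf y)=\int P_\omega(\mathbf x)P_\omega(\mathbf y)\,\rho(d\omega), \tag{4}
$$

where $\rho$ and all the $P_\omega$ are probability measures.

Call $\ell\in\mathcal C$ a *type* if $N\ell$ has integer entries. There are at most $(N+1)^{n^2}$ types. Each type $\ell$ equals $J_{\mathbf x,\mathbf y}$ for at least $(N+1)^{-n^2}e^{NH(\ell)}$ and at most $e^{NH(\ell)}$ pairs [3, Section 11.1].

There are types $\ell_N\to k$. Indeed, $k$ is a convex combination of vertices of $\mathcal C$, which are point masses for $\Delta$ and permutation matrices divided by $n$ for $\Gamma$. It suffices to round the weights to multiples of $n/N$ with sum one.

We have $\log W_N=NR(J)+O(1)$ uniformly, and $\widetilde F(\ell_N)\to F^*$. Therefore, uniformly over types,

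$$
\pi_N(J=\ell)=\exp\big(N(\widetilde F(\ell)-F^*)+o(N)\big).
$$

By compactness, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $N$,

$$
\pi_N(J=\ell_N)=e^{-o(N)},\qquad
\pi_N\big(\operatorname{dist}(J,\mathcal O)\ge\varepsilon\big)\le e^{-c_\varepsilon N}. \tag{5}
$$

*Step 3: replicas.* Fix an integer $m\ge2$. Draw $\omega$ from $\rho$, and then draw $\mathbf x^1,\dots,\mathbf x^m,\mathbf y^1,\dots,\mathbf y^m$ independently from $P_\omega$. By (4), any two of these $2m$ sequences have joint law $\pi_N$.

Write $\mathbf x\sim\mathbf y$ when $J_{\mathbf x,\mathbf y}=\ell_N$. Apply Jensen's inequality twice, conditioning first on all the $\mathbf x^i$ and then on $\mathbf y^1$:

$$
\mathbb P(\forall i,j:\mathbf x^i\sim\mathbf y^j\mid\omega)
\ \ge\ \mathbb P(\forall i:\mathbf x^i\sim\mathbf y^1\mid\omega)^m
\ \ge\ \mathbb P(\mathbf x^1\sim\mathbf y^1\mid\omega)^{m^2}.
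$$

A third application, in $\omega$, gives

$$
\mathbb P(\forall i,j:\mathbf x^i\sim\mathbf y^j)\ge\pi_N(J=\ell_N)^{m^2}=e^{-o(N)}.
$$

By (5), the probability that some two of the sequences have their matrix $J$ at distance at least $1/m$ from $\mathcal O$ is at most $4m^2e^{-c_{1/m}N}$. This is smaller for large $N$. Thus, for some $N=N(m)\ge m$, there exist sequences such that

- $J_{\mathbf x^i,\mathbf y^j}=\ell_N$ for all $i,j\le m$;
- $J_{\mathbf x^i,\mathbf x^j}$ and $J_{\mathbf y^i,\mathbf y^j}$ are within $1/m$ of $\mathcal O$ for all $i\ne j$.

*Step 4: passage to the limit.* The entries of these matrices are inner products of the vectors

$$
N^{-1/2}(1_{\{x^i_t=x\}})_{t\le N},\qquad N^{-1/2}(1_{\{y^j_t=y\}})_{t\le N},
$$

whose norms are at most one. Let $m\to\infty$ along a diagonal subsequence on which all the inner products between these vectors converge. The limit is a positive semi-definite array on a countable set. It is therefore the Gram array of vectors $\xi^i_x,\zeta^j_y$ $(i,j\ge1)$ in the unit ball of a Hilbert space. These vectors satisfy $\langle\xi^i_x,\zeta^j_y\rangle=k(x,y)$ for all $i,j$, and

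$$
\big(\langle\xi^i_x,\xi^j_y\rangle\big)_{x,y}\in\mathcal O,\qquad
\big(\langle\zeta^i_x,\zeta^j_y\rangle\big)_{x,y}\in\mathcal O\qquad(i\ne j).
$$

Along a subsequence of indices $i$, we have weak limits $\xi^i_x\rightharpoonup\xi_x$ and $\zeta^i_x\rightharpoonup\zeta_x$ for all $x$. Set

$$
k^{11}(x,y)=\langle\xi_x,\xi_y\rangle,\qquad k^{22}(x,y)=\langle\zeta_x,\zeta_y\rangle.
$$

Let $j\to\infty$ and then $i\to\infty$ along this subsequence. Since $\mathcal O$ is closed, we get $k^{11},k^{22}\in\mathcal O$. We also get $\langle\xi_x,\zeta_y\rangle=k(x,y)$, so $\mathbf k$ is a Gram matrix.

Each block of $\mathbf k$ has sum one. The vector $u=(\mathbf 1,-\mathbf 1)$ thus satisfies $u^\top\mathbf ku=0$, whence $\mathbf ku=0$. This gives the first two identities in (2). The third follows from them, from (3), and from $Q^+(k^{11})=Q^+(k^{22})=Q^+(k)=\gamma$. $\square$

It remains to identify $k$ with $k^{11}$ up to a permutation. We do so by comparing two weighted measures in a kernel norm, a device adapted from the analysis of Sinkhorn divergences in [4].

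**Proof of Proposition 3.** Take $\mathbf k$ from Lemma 1, and write $k^{12}=k$ and $k^{21}=k^\top$. With $\mathbf G_c=\operatorname{diag}(G_c,G_c)$, the block matrix $(\mathcal Lk^{ij})_{i,j}$ equals

$$
\tfrac12\sum_c\big(\mathbf G_c\mathbf k\mathbf G_c^\top+\mathbf G_c^\top\mathbf k\mathbf G_c\big),
$$

so it is Mercer. Choose vectors $h_i(x)\in\mathbb R^{2n}$ with $\lambda(\mathcal Lk^{ij})(x,y)=\langle h_i(x),h_j(y)\rangle$, and set $z_i(x)=(\phi(x),h_i(x))$. For $z=(\phi,h)$ and $z'=(\phi',h')$, define

$$
\kappa(z,z')=e^{\|h\|^2}\,e^{\|h'\|^2}\,e^{-\|z-z'\|^2}.
$$

Then

$$
v[k^{ij}](x,y)=\kappa(z_i(x),z_j(y)). \tag{6}
$$

By Proposition 2(ii), $\langle\nu,\nu'\rangle_\kappa=\iint\kappa\,d\nu\,d\nu'$ is a positive definite inner product on finitely supported signed measures.

The minimizers $k^{ii}$ are symmetric, so Proposition 1 gives $k^{ii}(x,y)=a_i(x)a_i(y)\,v[k^{ii}](x,y)$. Define

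$$
\nu_i=\sum_xa_i(x)\,\delta_{z_i(x)}.
$$

By (6), $\|\nu_i\|_\kappa^2=\sum k^{ii}=1$. We claim that $\nu_1=\nu_2$.

Every $\ell\in\Delta$ with positive entries satisfies

$$
\sum\ell\log\frac{v[\ell]}{\ell}=F(\ell)+\lambda Q(\ell). \tag{7}
$$

For $\ell=k^{ii}$, this reads $-2\langle k^{ii}\mathbf 1,\log a_i\rangle=F^*+\lambda Q(k^{ii})$. Jensen's inequality, (7) for $\ell=k$, and (2) now give

$$
\begin{aligned}
\log\langle\nu_1,\nu_2\rangle_\kappa
&\ge\sum_{x,y}k(x,y)\log\frac{a_1(x)a_2(y)\,v[k](x,y)}{k(x,y)}\\
&=\langle k\mathbf 1,\log a_1\rangle+\langle k^\top\mathbf 1,\log a_2\rangle+F^*+\lambda Q(k)\\
&=\lambda\Big(Q(k)-\tfrac12Q(k^{11})-\tfrac12Q(k^{22})\Big)=0.
\end{aligned} \tag{8}
$$

Hence $\|\nu_1-\nu_2\|_\kappa^2\le0$, and $\nu_1=\nu_2=:\nu$.

In particular, equality holds in (8). The ratio inside the logarithm is therefore constant, and the constant is one. Thus

$$
k(x,y)=a_1(x)a_2(y)\,\kappa(z_1(x),z_2(y)). \tag{9}
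$$

Next, $a_i(x)=w(z_i(x))$ for a positive function $w$ that does not depend on $i$. If $\mathcal C=\Delta$, both $a_i$ are constant, and they equal the total mass of $\nu$ divided by $n$. If $\mathcal C=\Gamma$, the row sums of $k^{ii}$ give $1/n=a_i(x)\langle\delta_{z_i(x)},\nu\rangle_\kappa$, which determines $w$. In both cases,

$$
\#\{x:z_i(x)=z\}=\nu(\{z\})/w(z)
$$

does not depend on $i$. So there is a permutation $\sigma$ with $z_2(\sigma(y))=z_1(y)$ for all $y$.

The first components give $\phi(\sigma(y))=\phi(y)$, that is, $\psi(\sigma(y))=\psi(y)$. We also have $a_2(\sigma(y))=a_1(y)$, so (9) yields

$$
k(x,\sigma(y))=a_1(x)a_1(y)\,\kappa(z_1(x),z_1(y))=k^{11}(x,y).
$$

Thus $k^\sigma$ is a minimizer of the form $b(x)b(y)e^{-\|z_1(x)-z_1(y)\|^2}$ with $b>0$. This kernel and all its positive entrywise powers are Mercer.

If the descriptors are distinct, then $\sigma$ is the identity and the points $z_1(x)$ are distinct. By Proposition 2(ii), $k$ is then strictly positive definite. $\square$

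**Corollary 1.** *On $\Delta$ and on $\Gamma$, imposing the Mercer condition does not change the minimum of $E$. If the descriptors are distinct, the subset kernel of every minimizer is strictly positive definite on the objects $\mathcal S_p$.*

**Proof.** The first statement is immediate. For the second, $\sum_{p,q}c_pc_qK(\mathcal S_p,\mathcal S_q)=u^\top ku$ with $u=\sum_pc_p1_{\mathcal S_p}$, and $u\neq0$ whenever $c\neq0$. $\square$

### 2.3. Algorithm and Setting

View $\mathcal L$ as an $n^2\times n^2$ matrix, and let $M$ be the difference between its largest and smallest entries. For a nonnegative context, let $A=\|\mathcal LU\|_\infty$ be its largest row sum. For a standard context with at least one edge, $M=1$ and $A$ is the square of the maximal degree.

The unnormalized recursion is $k_{t+1}=f(k_t)$. For a nonnegative context, it converges to the unique minimizer on $\mathcal B$ as soon as $2\alpha A\le\beta$ (Proposition 4, in the appendix). This includes the endpoint $\alpha=\beta/(2A)$ recommended in [13].

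For the normalized problem, let $S(k)=v[k]/\sum v[k]$ and use the following scheme.

> **Algorithm (normalized CDK)**
>
> **Initialization.** Choose a Mercer kernel $k_0\in\Delta$. Set $\eta=1$ if $\alpha M\le\beta$, and $\eta=\beta/(\beta+\alpha M)$ otherwise.
>
> **Iteration.** $k_{t+1}=(1-\eta)\,k_t+\eta\,S(k_t)$.

For all $\alpha$ and $\beta$, the sequence converges to a Mercer fixed point of $S$. If $\alpha M\le\beta$, the limit is the unique minimizer on $\Delta$ (Proposition 5, in the appendix).

## 3. Performance

We assess the guarantees on explicit configurations, all with a standard context. For $0\le w\le1$, write

$$
\chi_\lambda(w)=-w\log w-(1-w)\log(1-w)+\lambda\big(w^2+(1-w)^2\big).
$$

This function is symmetric about $1/2$, and $\chi_\lambda''(1/2)=4(\lambda-1)$. So $1/2$ is not a maximizer when $\lambda>1$.

### 3.1. Test Configurations

**The permutation and global optimality are both needed.** Let $\mathcal X$ consist of two adjacent points whose descriptors are at distance $\delta$. Then $Q(k)=2k(1,1)k(2,2)+2k(1,2)k(2,1)$. Among the elements of $\Delta$ with trace $w$, the fidelity term is constant, and both $H$ and $Q$ are maximized by

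$$
k_{(w)}=\frac12\begin{pmatrix}w&1-w\\1-w&w\end{pmatrix}\in\Gamma.
$$

This matrix is Mercer exactly when $w\ge1/2$, and

$$
F(k_{(w)})=\log2+\chi_{\lambda/2}(w)-(1-w)\delta/\beta.
$$

Take $\lambda>2$. If $\delta=0$, some global minimizer has $0<w<1/2$, so $\sigma$ cannot be omitted from Proposition 3. If $\delta>0$ is small, the maximum of $F(k_{(w)})$ over $[0,1/2]$ is still attained in the interior. This gives a local minimizer that is not Mercer, although the descriptors are distinct.

**Normalizing each pair of objects separately fails.** Take $\alpha=0$, $\mathcal S_1=\{x\}$ and $\mathcal S_2=\{y,y'\}$ with $d(x,y)\ne d(x,y')$. Minimize with mass one on each block $\mathcal S_p\times\mathcal S_q$. If the resulting kernel had a feature map $\Phi$, then

$$
\|\Phi(x)-\Phi(y)-\Phi(y')\|^2=1-2+1=0.
$$

Hence $k(x,y)=k(y,y)+k(y',y)=1/2$, and likewise $k(x,y')=1/2$. This is impossible, since these two entries are proportional to $e^{-d(x,y)/\beta}$ and $e^{-d(x,y')/\beta}$.

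### 3.2. Sharpness and Comparison

**On $\Delta$, uniqueness can fail for every $\alpha>\beta$.** Take two objects, each a clique of $r$ points, so that $M=1$. Give their $i$-th points the descriptors $(0,\varepsilon_i)$ and $(\Lambda,\varepsilon_i)$, with distinct $\varepsilon_i\in[0,\varepsilon]$.

Exchanging the objects preserves $E$. A unique minimizer would therefore put some mass $s$ on each diagonal block and $s'=1/2-s$ on each off-diagonal block. Its value of $F$ would be at most

$$
2\log r-2s\log s-2s'\log s'+2\lambda(s^2+s'^2)-2s'\Lambda/\beta.
$$

As $\Lambda\to\infty$, the maximum of this expression over $s$ tends to $2\log r+\chi_\lambda(1/2)$.

On the other hand, spreading masses $w$ and $1-w$ uniformly on the two diagonal blocks gives

$$
F\ge2\log r+\chi_\lambda(w)-2\lambda/r-\varepsilon/\beta.
$$

Choose $w$ with $\chi_\lambda(w)>\chi_\lambda(1/2)$, then $r$ large and $\varepsilon$ small, and finally $\Lambda$ large. This contradicts uniqueness. By Proposition 3, all the minimizers are nevertheless strictly positive definite.

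**On $\mathcal B$, convergence and the Mercer condition can both fail whenever $2\alpha A>\beta$.** Let each of $\mathcal S_1,\dots,\mathcal S_P$ be a clique of $r+1$ points, so that $A=r^2$, and suppose $\theta=2\alpha A/\beta>1$. Put $\delta=\frac\beta2\log\theta$. Give the points of $\mathcal S_p$ distinct real descriptors in the interval $(p\delta/2,(p+1)\delta/2)$.

Consider a block $\mathcal S_p\times\mathcal S_q$ with $|p-q|\le1$, and let $s$ be the least entry of $k$ on it. On this block $d\le\delta$, so

$$
f(k)\ge e^{-\delta/\beta}e^{\theta s-1}\ge\sqrt\theta\,s.
$$

The iterates of $f$ are positive after one step, so they diverge.

If $k$ is a minimizer on $\mathcal B$, Proposition 1 gives $s>0$ and $s\ge\min(1,\sqrt\theta\,s)$, whence $s=1$. A Mercer kernel equal to one on all these blocks has a constant feature map, so it equals $U$. But on $\mathcal S_1\times\mathcal S_P$,

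$$
k\le f(k)\le\exp\big(\theta-1-(P-2)\delta/(2\beta)\big)<1
$$

for large $P$. No minimizer on $\mathcal B$ is then Mercer.

Table 1 summarizes the results.

| Guarantee | Earlier hypothesis | This paper |
|---|---|---|
| Minimizers on $\Delta$ are Mercer | $\alpha/\beta$ small [12] | all $\alpha,\beta$ |
| Minimizers on $\Gamma$ are Mercer | related results for negative-type costs [7] | all $\alpha,\beta$ |
| Unique minimizer on $\Delta$, reached by iterating $S$ | $\alpha/\beta$ small [12] | $\alpha\le\beta$, sharp |
| Unnormalized recursion converges to a Mercer kernel | $2\alpha A\le\beta$ and $L<1$ [13] | $2\alpha A\le\beta$, sharp |

*Table 1. Guarantees for standard contexts and distinct descriptors. "Sharp" refers to the worst case over configurations.*

## 4. Remarks and Discussion

Large context weights are needed on large databases. For a standard context and $k\in\Delta$, we have $v[k]\le e^{2\lambda}$ and $\sum v[k]\ge n$. At a fixed point of $S$, the context exponent therefore satisfies

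$$
0\le2\lambda\mathcal Lk\le2\lambda e^{2\lambda}A/n.
$$

If the neighborhood sizes and $\lambda$ stay bounded while $n$ grows, the context factor tends to one. Keeping its effect requires unbounded $\lambda$, a regime covered by Proposition 3.

The distance $d$ enters the proofs only through the embedding $\phi$. It may be replaced by any function of the form $\|\phi(x)-\phi(y)\|^2$, such as the squared Euclidean or the $\ell_1$ distance between descriptors. The permutation then satisfies $d(y,\sigma(y))=0$.

Two limitations remain. When $\alpha M>\beta$, the algorithm returns a Mercer fixed point, but we do not prove that this point is a global minimizer. Also, the normalized kernel depends on the whole set $\mathcal X$, so adding an object changes the problem. Our results are theoretical, and we make no claim about recognition rates.

## 5. Conclusion

Every global minimizer of the normalized CDK energy is a Mercer kernel, up to a relabeling of points with identical descriptors, whatever the context and its weight. For standard contexts, uniqueness is guaranteed exactly in the range $\alpha\le\beta$. Without normalization, the exact range is $2\alpha A\le\beta$. Natural next questions are the computation of global minimizers at large weights and their extension to new objects.

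## Appendix

### Proposition 1 (cont.)

**Proof.** All three sets are convex and contain $U/n^2$. Suppose that $k$ has a zero entry, and replace it by $(1-\varepsilon)k+\varepsilon U/n^2$. The zero entries add at least $\varepsilon n^{-2}\log(1/\varepsilon)$ to $H$, while all other changes in $F$ are $O(\varepsilon)$. So $k$ is not a minimizer.

At a matrix with positive entries, the gradient of $F$ is $\log v[k]-\log k-U$. At a minimizer on $\Delta$, this gradient is constant. At a minimizer on $\Gamma$, it is a function of $x$ plus a function of $y$. This gives the factorization in (i). If $k$ is symmetric, so is $v[k]$, and the identity $k(x,y)=\sqrt{k(x,y)k(y,x)}$ lets us replace both $a$ and $b$ by $\sqrt{ab}$.

On $\mathcal B$, the gradient $\log f(k)-\log k$ vanishes where $k<1$ and is nonnegative where $k=1$. This is (ii). $\square$

### Convergence

**Proposition 4.** *Suppose that the context is nonnegative and that $\theta=2\alpha A/\beta\le1$. Then $E$ has a unique minimizer $k^*$ on $\mathcal B$. It is Mercer, and it is the only fixed point of $f$ in $\mathcal B$. For every $k_0\in\mathcal B$, the iterates $k_{t+1}=f(k_t)$ satisfy*

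$$
\|k_t-k^*\|_\infty\le\min\Big(\theta^t,\frac2{t+2}\Big).
$$

**Proof.** For $k\in\mathcal B$, we have $0<f(k)\le e^{\theta-1}\le1$. By Proposition 1, every minimizer is thus a fixed point.

For $k,k'\in\mathcal B$, the entries of $\log f(k)$ and $\log f(k')$ are nonpositive and differ by at most $\theta\|k-k'\|_\infty$. Therefore

$$
\|f(k)-f(k')\|_\infty\le1-\exp\big(-\theta\|k-k'\|_\infty\big).
$$

Now $1-e^{-s}\le2s/(2+s)$ for $s\ge0$, which is equivalent to $\tanh(s/2)\le s/2$. So the fixed point is unique, and $\delta_t=\|k_t-k^*\|_\infty$ satisfies

$$
\delta_{t+1}\le\min\Big(\theta\delta_t,\frac{2\delta_t}{2+\delta_t}\Big),\qquad\delta_0\le1.
$$

The rate follows by induction. Finally, $\mathcal L$ preserves the Mercer condition, and hence so does $f$ by Proposition 2, as observed in [13]. Starting from $k_0=0$ shows that $k^*$ is Mercer. $\square$

The convergence estimate uses only that $\mathcal L$ has nonnegative entries and row sums at most $A$. It therefore also applies to the recursion of [13] on a single block $\mathcal S_p\times\mathcal S_q$ with an asymmetric neighborhood function. In that case a fixed point exists by Brouwer's theorem.

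**Proposition 5.** *Let the context be arbitrary and let $k_0\in\Delta$.*

*(i) If $\lambda M\le1$, then $S$ has a unique fixed point $k^*$, which is the unique minimizer on $\Delta$. For $k_{t+1}=S(k_t)$, the error $\delta_t=\frac12\|k_t-k^*\|_1$ satisfies $\delta_{t+1}\le\tanh(\lambda M\delta_t)$. In particular, $\delta_t\le(\lambda M)^t$ and $\delta_t\to0$.*

*(ii) For any $\lambda\ge0$, the iteration with $\eta=1/(1+\lambda M)$ converges to a fixed point of $S$, and*

$$
F(k_{t+1})-F(k_t)\ge\tfrac12\|k_{t+1}-k_t\|_1^2. \tag{10}
$$

*In both cases, if $k_0$ is Mercer, so are the iterates and their limit.*

**Proof.** For $k,k'\in\Delta$, the positive and negative parts of $k-k'$ have equal mass. Hence

$$
\|\mathcal L(k-k')\|_\infty\le\tfrac M2\|k-k'\|_1,\qquad
|Q(k-k')|\le\tfrac M2\|k-k'\|_1^2. \tag{11}
$$

(i) We use a classical log-odds estimate. Put $\delta=\frac12\|k-k'\|_1$. By (11), the entries of $\log v[k]-\log v[k']$ lie in $[-2\lambda M\delta,2\lambda M\delta]$. So the log-odds of any nonempty proper set of pairs under $S(k)$ and $S(k')$ differ by at most $4\lambda M\delta$. Over an interval of length $s$, the logistic function increases by at most $\tanh(s/4)$. Thus

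$$
\tfrac12\|S(k)-S(k')\|_1\le\tanh(\lambda M\delta).
$$

Every minimizer is a fixed point by Proposition 1, and $\tanh s<s$ for $s>0$. The claims follow.

(ii) Write $\mathrm{KL}$ for the Kullback–Leibler divergence. Expanding $Q$ gives, for $k,\ell\in\Delta$,

$$
F(\ell)-F(k)=\mathrm{KL}(k\,\|\,S(k))-\mathrm{KL}(\ell\,\|\,S(k))+\lambda Q(\ell-k).
$$

Take $\ell=(1-\eta)k+\eta S(k)$. By convexity, the second divergence is at most $1-\eta$ times the first. Pinsker's inequality $\mathrm{KL}(k\|k')\ge\frac12\|k-k'\|_1^2$ and (11) then give

$$
F(\ell)-F(k)\ge\tfrac\eta2(1-\lambda M\eta)\,\|S(k)-k\|_1^2=\tfrac12\|\ell-k\|_1^2,
$$

which is (10).

Convergence follows by the standard Łojasiewicz argument [1], which we spell out. The entries of $S$ are bounded below on $\Delta$. So, for $t\ge1$, the iterates stay in a compact subset of the relative interior of $\Delta$, where $F$ is real analytic. The gradient of $F$ along $\Delta$ is the orthogonal projection of $\log S(k)-\log k$ onto the matrices with zero sum. Hence

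$$
\|\nabla F(k_t)\|\le C\|k_{t+1}-k_t\|_1\qquad(t\ge1)
$$

for a constant $C$.

Let $r_t=\lim_sF(k_s)-F(k_t)$. If some $r_t$ vanishes, the sequence is eventually constant by (10). Otherwise we use the Łojasiewicz inequality: near any point $\bar k$, a real analytic function satisfies $|F-F(\bar k)|^{1-\vartheta}\le C'\|\nabla F\|$ for some $C'$ and some $\vartheta\in(0,1)$.

Cover the compact set of cluster points of $(k_t)$ by finitely many such neighborhoods. This gives $\vartheta\in(0,1)$ and $C''>0$ with $r_t^{1-\vartheta}\le C''\|k_{t+1}-k_t\|_1$ for large $t$. By concavity and (10),

$$
r_t^\vartheta-r_{t+1}^\vartheta\ge\vartheta\,r_t^{\vartheta-1}(r_t-r_{t+1})\ge\frac{\vartheta}{2C''}\|k_{t+1}-k_t\|_1.
$$

The increments are therefore summable, and by continuity the limit is a fixed point of $S$.

The last assertion follows from Proposition 2, since $\mathcal L$ preserves the Mercer condition. $\square$
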